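# On the Choice of $h$ for Strongly $H_{h,\eta}$-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the map $h$ attached to a strongly $H_{h,\eta}$-monotone operator on a Hilbert space can be replaced by a strongly $\eta$-monotone one. We consider operators that are everywhere defined and at bounded distance from a Lipschitz map. We assume that $\|\eta(x,y)\|$ is comparable to $\|x-y\|$ and that the derivative of $\eta$ is bounded and $\alpha$-Hölder continuous. For $\alpha\ge 1/2$ a Lipschitz replacement always exists. For $\alpha<1/2$, in every dimension at least two, there may be no strictly $\eta$-monotone replacement, continuous or not.

## 1. Introduction

Minty [1] proved that a monotone operator $M$ on a Hilbert space is maximal exactly when $I+\lambda M$ is onto. To solve more general variational inclusions, Huang and Fang [2] replaced the difference $x-y$ in the definition of monotonicity by a kernel $\eta(x,y)$, and Fang and Huang [3] replaced the identity by another map $h$. Combining the two changes, Fang, Huang, and Thompson [4] showed that $(h+\lambda M)^{-1}$ is single valued when $h$ is strictly $\eta$-monotone, and Lipschitz continuous when $h$ is strongly $\eta$-monotone and $\|\eta(x,y)\|\le L\|x-y\|$. Liu, Ume, and Kang [5] obtained a Lipschitz resolvent for a merely $\eta$-monotone $h$ by requiring strong $\eta$-monotonicity of $M$ instead. Range conditions for other nonmonotone classes were recently studied by Brito, Lara, and Yuan [6].

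Example 3.5 of [5] exhibits an $h$ to which the result of [4] does not apply. In that example, however, $\eta(x,y)=2(x-y)$ and $M$ is maximal monotone, so the identity could be used in place of $h$. This suggests the following question.

> *Given $\eta$ and a strongly $H_{h,\eta}$-monotone operator $M$, is there a strongly $\eta$-monotone $h_*$ for which $M$ is $H_{h_*,\eta}$-monotone?*

In other words, does the theory of [5] reach any pair $(M,\eta)$ that the theory of [4] cannot? There are obvious candidates for $h_*$ when $\eta$ is strongly monotone, or when $\eta(x,y)=g(x)-g(y)$. For a general kernel there is none, and we know of no earlier treatment of the question.

We answer it for everywhere defined operators at bounded distance from a Lipschitz map, and for kernels comparable in norm to $x-y$ whose derivative is bounded and $\alpha$-Hölder continuous. In dimension at least two, the answer is positive for all such pairs if and only if $\alpha\ge1/2$.

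Several ideas in the proofs are borrowed. The basic regularization is modelled on the Yosida approximation [7] and its analogue on Hadamard manifolds [8]. We iterate it as in the proximal point algorithm and use the Fejér inequality of that algorithm [9]. The counterexample is an equilibrium stress argument, of the kind used in rigidity theory [10]. The exponent $1/2$, and the use of many scales to reach it, recall the uniqueness theorem of Yamada and Watanabe [11].

Section 2 contains the definitions and three lemmas. Section 3 shows that the range condition forces $h$ to be demicontinuous, and constructs $h_*$ for $\alpha\ge1/2$. Section 4 gives the counterexample for $\alpha<1/2$. It also gives a planar operator, with a nonsmooth kernel, that admits no continuous $h_*$ even if the kernel may be changed.

## 2. Preliminaries and Lemmas

Throughout, $H$ is a real Hilbert space, $B(z,\rho)$ is an open ball, and $\eta:H\times H\to H$ is a kernel.

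**Definition 2.1** (see [4, 5]). An operator $M:H\to2^H$ is *strongly $\eta$-monotone* with constant $r>0$ if
$$\langle u-v,\eta(x,y)\rangle\ge r\|x-y\|^2,\qquad u\in M(x),\ v\in M(y).\tag{2.1}$$
It is *$\eta$-monotone* if the left side is nonnegative, and *strictly $\eta$-monotone* if the left side is positive for $x\ne y$. The same terms apply to single-valued maps. Given $h:H\to H$, a (strongly) $\eta$-monotone $M$ is *(strongly) $H_{h,\eta}$-monotone* if
$$(h+\lambda M)(H)=H\quad\text{for every }\lambda>0.\tag{2.2}$$

**Definition 2.2.** Let $0<\alpha\le1$. The kernel $\eta$ is *$\alpha$-regular* if there are $\ell,L,K>0$ such that

(1) $\ell\|x-y\|\le\|\eta(x,y)\|\le L\|x-y\|$ for all $x,y$;

(2) $\eta$ is Fréchet differentiable, its partial derivatives $D_1\eta$ and $D_2\eta$ are bounded, and
$$\|D_i\eta(x,y)-D_i\eta(x',y')\|\le K(\|x-x'\|+\|y-y'\|)^\alpha,\qquad i=1,2.$$

An $\alpha$-regular kernel is $\alpha'$-regular for every $\alpha'\in(0,\alpha)$. We write $A(x)=D_1\eta(x,x)=-D_2\eta(x,x)$. By (1), $\|A(x)v\|\ge\ell\|v\|$ for all $v$.

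**Definition 2.3.** An operator $M$ is *nearly Lipschitz* if all its values are nonempty and there are a Lipschitz map $g:H\to H$ and $R>0$ with
$$\|w-g(z)\|\le R,\qquad z\in H,\ w\in M(z).\tag{2.3}$$

The operator of [5, Example 3.5] is nearly Lipschitz. So is the sum of a Lipschitz map and the subdifferential of a Lipschitz convex function.

In the rest of this section $\eta$ is $\alpha$-regular. By (2.1), the inverse of a strongly $\eta$-monotone operator with constant $r$ is single valued and $L/r$-Lipschitz on its domain. In particular, such an operator has a closed graph if it is onto.

**Lemma 2.4.** *For $x,x',z,z'\in H$ put*
$$s=\|z-x\|+\|z'-x'\|,\qquad d=\|z-z'\|+\|x-x'\|,\qquad e=(z-z')-(x-x').$$
*Then*
$$\|\eta(z,x)-\eta(z',x')-A(x)e\|\le4Ks^\alpha d,\tag{2.4}$$
$$\|\eta(z,z')-\eta(x,x')-A(x)e\|\le4Ks^\alpha d.\tag{2.5}$$

*Proof.* Let $\theta(p,q)=\eta(p,q)-A(x)(p-q)$, and let $Q$ be the convex hull of the four points. On $Q\times Q$ the partial derivatives of $\theta$ have norm at most $\kappa=K(2s+2d)^\alpha$.

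The left side of (2.4) is $\|\theta(z,x)-\theta(z',x')\|$, which is at most $\kappa d$ by the mean value inequality. It is also at most $\kappa s$, because $\theta$ vanishes on the diagonal. In the same way, the left side of (2.5) is at most $\kappa\min\{s,d\}$. Finally, $\kappa\min\{s,d\}\le4Ks^\alpha d$. □

**Lemma 2.5.** *Let $N$ be strongly $\eta$-monotone and onto. Let $U\subset H$ be open, and let $T:U\to H$ be Lipschitz and $\eta$-monotone. Then $(N+T)(U)$ is open. If $U=H$, then $(N+T)(H)=H$.*

*Proof.* We use the method of continuity. Let $r$ be the constant of $N$. For $t\ge0$ put $W_t=(N+tT)(U)$. The inverse $G_t:W_t\to U$ is $L/r$-Lipschitz, and $W_0$ is open. For $\tau>0$,
$$W_{t+\tau}=(I+\tau T\circ G_t)(W_t).$$
If $\tau\operatorname{Lip}(T)L/r<1$, the map on the right is the identity plus a contraction. It therefore sends open sets to open sets, and it is onto when $W_t=H$. Finitely many steps lead from $t=0$ to $t=1$. □

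**Lemma 2.6.** *There is $\varepsilon_0>0$, depending only on $\eta$, with the following property. Let $N$ be strongly $\eta$-monotone and onto, and let $w_0\in N(z)$, $w\in H$, $\varepsilon>0$, and $\varepsilon\|w-w_0\|\le\varepsilon_0$. Then there are $x\in H$ and $u\in N(x)$ with*
$$\eta(z,x)=\varepsilon(u-w).\tag{2.6}$$
*Every such pair satisfies, for all $w'\in N(z)$,*
$$\|w'-u\|^2+\|u-w\|^2\le\|w'-w\|^2,\qquad \ell\|z-x\|\le\varepsilon\|u-w\|.\tag{2.7}$$

*Proof.* By (2.1) and (2.6), $\langle w'-u,u-w\rangle\ge0$. This gives the first inequality in (2.7). The second follows from Definition 2.2(1).

Choose $\rho>0$ with $8K(2\rho)^\alpha\le\ell$, and put $\varepsilon_0=\ell\rho/2$ and $U=B(z,\rho)$. For $x,x'\in U$, Lemma 2.4 with $z'=z$ gives
$$\|\eta(z,x')-\eta(z,x)-\eta(x,x')\|\le\ell\|x-x'\|\le\|\eta(x,x')\|.$$
Hence $T=-\varepsilon^{-1}\eta(z,\cdot)$ is $\eta$-monotone on $U$. It is also Lipschitz. It suffices to show that $w\in(N+T)(U)$.

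Let $w_t=w_0+t(w-w_0)$, and let $S$ be the set of $t\in[0,1]$ with $w_t\in(N+T)(U)$. Then $0\in S$, and $S$ is relatively open by Lemma 2.5. For $t\in S$ the solution $x_t$ satisfies $\|z-x_t\|\le\rho/2$ by (2.7), and it is a Lipschitz function of $t$. Since the graph of $N$ is closed, $S$ is closed. Thus $1\in S$. □

## 3. The Properties of Strongly $H_{h,\eta}$-Monotone Operators with Regular Kernels

No continuity of $h$ is required in (2.2). We first show that weak continuity follows automatically.

**Theorem 3.1.** *Let $\eta$ be $\alpha$-regular for some $\alpha\in(0,1]$, let $h$ be $\eta$-monotone, and let $M$ be nearly Lipschitz and strongly $H_{h,\eta}$-monotone with constant $r$. Then*

(i) *$h$ is locally bounded and demicontinuous, that is, $x_j\to x$ implies $h(x_j)\rightharpoonup h(x)$;*

(ii) *$M(H)=H$.*

*Proof.* (i) We first show that each $A(z)$ is invertible. Since $A(z)$ is bounded below, it suffices to show that every vector $n$ orthogonal to its range is zero.

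Apply Lemma 2.6 to $N=h+M$, with $w_0\in N(z)$ and $w=w_0+n$. For small $\varepsilon$ we obtain $(x_\varepsilon,u_\varepsilon)$ with $\|z-x_\varepsilon\|\le\varepsilon\|n\|/\ell$. The inequality $\langle w_0-u_\varepsilon,u_\varepsilon-w\rangle\ge0$ gives
$$\|u_\varepsilon-w\|^2\le-\varepsilon^{-1}\langle n,\eta(z,x_\varepsilon)\rangle.$$
The right side tends to zero, because $\eta(z,x_\varepsilon)=A(z)(z-x_\varepsilon)+o(\varepsilon)$. Hence $w_0+n\in N(z)$. The same holds for all multiples of $n$, and $N(z)$ is bounded, so $n=0$.

Suppose next that $x_j\to x$ and $\|h(x_j)\|\to\infty$. Put $n_j=h(x_j)/\|h(x_j)\|$. By the inverse function theorem, $\eta(x,\cdot)$ maps a ball $V$ about $x$ homeomorphically onto an open neighbourhood of $0$. The $\eta$-monotonicity of $h$ gives
$$\langle n_j,\eta(x_j,y)\rangle\ge-\frac{L\|h(y)\|\,\|x_j-y\|}{\|h(x_j)\|},\qquad y\in H.\tag{3.1}$$
Thus $\liminf_j\langle n_j,\eta(x,y)\rangle\ge0$ for every $y\in V$, and so $n_j\rightharpoonup0$.

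By Baire's theorem, $h$ is bounded on a dense subset of some ball $V'\subset V$. Since $\eta$ is Lipschitz, (3.1) yields
$$\liminf_j\ \inf_{y\in V'}\langle n_j,\eta(x,y)\rangle\ge0.$$
But $\eta(x,V')$ contains a ball $B(v,\rho)$, so the infimum is at most $\langle n_j,v\rangle-\rho$, which tends to $-\rho$. This contradiction shows that $h$ is locally bounded.

Now let $x_j\to x$ and $u_j\in M(x_j)$. Both $h(x_j)$ and $u_j$ are bounded. Consider any subsequence along which $h(x_j)\rightharpoonup p$ and $u_j\rightharpoonup u$. For $\lambda>0$, choose $y$ with $p+\lambda u\in(h+\lambda M)(y)$. Then
$$\lambda r\|x_j-y\|^2\le\langle h(x_j)+\lambda u_j-p-\lambda u,\ \eta(x_j,y)\rangle\longrightarrow0.$$
Hence $y=x$, that is, $p+\lambda u\in h(x)+\lambda M(x)$. Since $M(x)$ is bounded, letting $\lambda\to0$ gives $p=h(x)$. This proves (i). It also gives $u\in M(x)$, so the graph of $M$ is closed.

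(ii) The set $M(H)$ is closed, because the graph of $M$ is closed and $M^{-1}$ is Lipschitz. We show that it is open.

Let $w_0\in M(x_0)$, let $\|h\|\le b$ on $B(x_0,\rho)$, and let $\|w-w_0\|<r\rho/L$. For $t>0$, (2.2) provides $x_t$ with $w\in M(x_t)+th(x_t)$, and
$$\|x_t-x_0\|\le\frac Lr\big(\|w-w_0\|+tb\big).$$
For small $t$ the right side is less than $\rho$. So the points $w-th(x_t)\in M(H)$ converge to $w$, and $w\in M(H)$. Being nonempty, open and closed, $M(H)$ equals $H$. □

The next result is one regularization step. For $\alpha=1/2$, the loss in the monotonicity constant is not small. What makes the step useful is that the loss at a point is controlled by how far the step moves the value there.

**Theorem 3.2.** *Let $\eta$ be $\frac12$-regular, and put $c=128K^2/\ell$. Let $M$ be strongly $\eta$-monotone with constant $r$, onto, and with nonempty values. Let $g$ be a Lipschitz map satisfying (2.3). For every $\gamma>0$ there is a Lipschitz map $\tilde g:H\to H$ such that, with $\delta(z)=\|\tilde g(z)-g(z)\|$,*

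(i) *$\tilde g(z)\in M(B(z,\gamma))$ for all $z$;*

(ii) *$\|w-\tilde g(z)\|^2+\delta(z)^2\le\|w-g(z)\|^2$ for all $w\in M(z)$;*

(iii) *for all $z,z'$,*
$$\langle\tilde g(z)-\tilde g(z'),\eta(z,z')\rangle\ge\big[r-\gamma-c\,(\delta(z)+\delta(z'))\big]\|z-z'\|^2.$$

*Proof.* Let $\varepsilon\in(0,1)$ satisfy $\varepsilon R\le\varepsilon_0$ and $\varepsilon R<\ell\gamma$; it will be decreased below. For each $z$, use Lemma 2.6 to choose $x$ and $u\in M(x)$ with
$$\eta(z,x)=\varepsilon(u-g(z)),\tag{3.2}$$
and put $\tilde g(z)=u$. By (2.7), assertion (ii) holds, $\delta(z)\le R$, and $\|z-x\|\le\varepsilon\delta(z)/\ell$. This gives (i).

Let $(x',u')$ be the pair chosen for $z'$. We use the notation of Lemma 2.4, together with
$$a=\|z-z'\|,\qquad b=\|u-u'\|,\qquad\sigma=4Ks^{1/2},\qquad\Lambda=\operatorname{Lip}(g).$$
Then $d\le2a+\|e\|$ and
$$\sigma^2\le\frac{16K^2}{\ell}\,\varepsilon\,(\delta(z)+\delta(z'))\le\frac{32K^2R}{\ell}\,\varepsilon.\tag{3.3}$$
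Take $\varepsilon$ so small that $\sigma\le\ell/2$ for all $z,z'$. By (2.4) and (3.2),
$$\ell\|e\|\le\varepsilon b+\varepsilon\Lambda a+\sigma(2a+\|e\|),$$
and hence
$$\|e\|\le\frac2\ell\big(\varepsilon b+(\varepsilon\Lambda+2\sigma)a\big).\tag{3.4}$$

Combining (2.4), (2.5), and (3.2), we get
$$\eta(z,z')=\eta(x,x')+\varepsilon(u-u')-\varepsilon(g(z)-g(z'))+\zeta,\qquad\|\zeta\|\le2\sigma(2a+\|e\|).$$
Take the inner product with $u-u'$, and use (2.1) and $\|x-x'\|^2\ge a^2-2a\|e\|$. This gives
$$\langle u-u',\eta(z,z')\rangle\ge ra^2+\varepsilon b^2-4\sigma ab-\mathcal R,\tag{3.5}$$
where $\mathcal R=\varepsilon\Lambda ab+2(ra+\sigma b)\|e\|$.

By (3.3) and (3.4), $\sigma b=O(\sqrt\varepsilon\,b)$ and $\|e\|=O\big(\sqrt\varepsilon\,(a+\sqrt\varepsilon\,b)\big)$. Therefore
$$\mathcal R\le C\sqrt\varepsilon\,(a^2+\varepsilon b^2),$$
with $C$ independent of $z$, $z'$, and $\varepsilon$. Also, by (3.3),
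$$4\sigma ab\le\frac\varepsilon2b^2+\frac{8\sigma^2}{\varepsilon}a^2\le\frac\varepsilon2b^2+c\,(\delta(z)+\delta(z'))a^2.$$
Decrease $\varepsilon$ so that $C\sqrt\varepsilon\le\min\{\gamma,1/4\}$. Then (3.5) becomes
$$\langle u-u',\eta(z,z')\rangle\ge\big[r-\gamma-c\,(\delta(z)+\delta(z'))\big]a^2+\frac\varepsilon4b^2.$$
This proves (iii). It also gives $\frac\varepsilon4b^2\le Lab+(\gamma+2cR)a^2$, so $\tilde g$ is Lipschitz. □

**Theorem 3.3.** *Let $\eta$ be $\alpha$-regular with $\alpha\ge1/2$, let $h$ be $\eta$-monotone, and let $M$ be nearly Lipschitz and strongly $H_{h,\eta}$-monotone with constant $r$. For every $\gamma\in(0,r)$ there is a Lipschitz map $h_*:H\to H$ such that*

(i) *$h_*$ is strongly $\eta$-monotone with constant $r-\gamma$;*

(ii) *$M$ is strongly $H_{h_*,\eta}$-monotone;*

(iii) *$h_*(z)$ lies in the convex hull of $M(B(z,\gamma))$ for every $z$.*

*Proof.* We may assume that $\alpha=1/2$. By Theorem 3.1, $M$ is onto. Let $g_0=g$ and $R$ be as in (2.3), and choose an integer $m$ with $2cR/\sqrt m\le\gamma/2$.

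For $k=1,\dots,m$, obtain $g_k$ from $g_{k-1}$ by Theorem 3.2 with $\gamma/2$ in place of $\gamma$. This is legitimate because, by Theorem 3.2(ii), each $g_k$ satisfies (2.3) with the same $R$.

Put $\delta_k(z)=\|g_k(z)-g_{k-1}(z)\|$. Fix $w\in M(z)$ and sum Theorem 3.2(ii) over $k$. We obtain $\sum_k\delta_k(z)^2\le R^2$, and therefore
$$\frac1m\sum_{k=1}^m\delta_k(z)\le\frac R{\sqrt m},\qquad z\in H.\tag{3.6}$$

Define $h_*=(g_1+\dots+g_m)/m$. This map is Lipschitz and satisfies (iii). Averaging Theorem 3.2(iii) over $k$ and using (3.6), we get
$$\langle h_*(z)-h_*(z'),\eta(z,z')\rangle\ge\Big(r-\frac\gamma2-\frac{2cR}{\sqrt m}\Big)\|z-z'\|^2,$$
which is (i). Finally, Lemma 2.5 with $U=H$ and $T=\lambda^{-1}h_*$ shows that $h_*+\lambda M$ is onto for every $\lambda>0$. □

*Remark 3.4.* By [5, Theorem 3.4], the resolvent $(h_*+\lambda M)^{-1}$ has Lipschitz constant $L/(r-\gamma+\lambda r)$. This stays bounded as $\lambda\to0$, unlike the constant $L/(\lambda r)$ of [5, Theorem 3.3].

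## 4. A Kernel with No Continuous Strictly $\eta$-Monotone Map

We now show that the exponent $1/2$ is optimal. On $\mathbb R^2$, with standard basis $e_1,e_2$, let
$$M_0=\partial\big(\tfrac12|x|^2+|x_2|\big),\qquad\text{so that}\qquad M_0(x)=x+\operatorname{Sign}(x_2)\,e_2,\tag{4.1}$$
where $\operatorname{Sign}(0)=[-1,1]$. We modify the kernel $x-y$ in two ways. Small modifications near the horizontal axis will bound the vertical growth of a continuous map by a multiple of its horizontal growth. Modifications away from the diagonal will impose the opposite bound. The operator $M_0$ escapes the first bound because it jumps across the axis.

**The small modifications.** For $k\ge12$ put
$$a_k=4^{-k},\qquad\tau_k=k^24^{-k},\qquad m_k=2^{k+2}(\tau_k-\tau_{k+1})=2^{-k}(3k^2-2k-1).$$
Then $\tau_{k+1}\ge a_k$ and $2k^22^{-k}\le m_k\le3k^22^{-k}\le1/5$. In particular,
$$\beta=\sum_{k\ge12}\frac1{2^km_k}<\frac1{20}.\tag{4.2}$$
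Let $P_k=\{(2j+1)2^{-k-1}:0\le j<2^k\}$, and define
$$\varphi_k(t)=\tau_{k+1}+m_k\max\{0,\ 2^{-k-2}-\operatorname{dist}(t,P_k)\},\qquad0\le t\le1.$$
The graph of $\varphi_k$ consists of $2^k$ tents joined by horizontal pieces. The tops of the tents form $P_k\times\{\tau_k\}$, and their feet form $P_{k+1}\times\{\tau_{k+1}\}$. All corners have abscissae that are multiples of $a_k$.

A *link of level $k$* is a pair $(p,q)$ of points, both on the graph of $\varphi_k$ or both on the graph of $-\varphi_k$, with $p_1=ja_k$ and $q_1=(j-1)a_k$ for some $1\le j\le4^k$.

Fix a smooth $\chi:\mathbb R^4\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. For each link of level $k$ put
$$b_{p,q}(x,y)=-2(p_2-q_2)\,\chi\Big(\frac{10\,[(x,y)-(p,q)]}{a_k}\Big)e_2.$$
On the support of $b_{p,q}$ we have $0.8a_k<x_1-y_1<1.2a_k$, and $x_2$ and $y_2$ are nonzero and of the same sign. Distinct links of the same level are at distance at least $a_k$ in $\mathbb R^4$. Hence all the functions $b_{p,q}(x,y)$ and $b_{p,q}(y,x)$ have disjoint supports. Define
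$$\eta_1(x,y)=x-y+\sum_{(p,q)}\big[b_{p,q}(x,y)-b_{p,q}(y,x)\big].$$
On every link,
$$\eta_1(p,q)=(p_1-q_1,\ -(p_2-q_2)).\tag{4.3}$$

**The modifications away from the diagonal.** Let $z^+=(2,\tau_{13})$ and $z^-=(-1,-\tau_{13})$. Consider the following compact sets of pairs, each with an assigned vector:
$$\begin{aligned}
Z_1&=\{(z^+,z^-)\}, &\nu_1&=(-\beta,1),\\
Z_2&=\{((t,\tau_{12}),z^+),\ (z^-,(t,-\tau_{12})):t\in P_{12}\}, &\nu_2&=(0,1),\\
Z_3&=\{(z^+,(1,t)),\ ((0,t),z^-):|t|\le\tau_{13}\}, &\nu_3&=(1,0).
\end{aligned}$$
These three sets and their images under $(x,y)\mapsto(y,x)$ are pairwise disjoint and lie in $\{|x_1-y_1|\ge1\}$.

For $(x,y)\in Z_i$, $u\in M_0(x)$, and $v\in M_0(y)$, the number $\langle u-v,\nu_i\rangle$ equals
$$2+2\tau_{13}-3\beta\quad(i=1),\qquad\tau_{12}-\tau_{13}\quad(i=2),\qquad1\quad(i=3).$$
All three values are positive. Moreover, $M_0$ is continuous off the horizontal axis, and its first component is continuous everywhere. So there are $c_0>0$ and bounded open neighbourhoods $U_i$ of $Z_i$, contained in $\{|x_1-y_1|>1/2\}$, on which
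$$\langle u-v,\nu_i\rangle\ge c_0.\tag{4.4}$$
We choose the $U_i$ and their reflected copies to be pairwise disjoint.

Take smooth $\psi_i:\mathbb R^4\to[0,1]$, compactly supported in $U_i$ and equal to $1$ on $Z_i$. On $U_i$ put
$$\eta_0(x,y)=(1-\psi_i(x,y))(x-y)+\psi_i(x,y)\nu_i.$$
On the reflected copies put $\eta_0(x,y)=-\eta_0(y,x)$. Elsewhere put $\eta_0=\eta_1$.

**Lemma 4.1.** *The kernel $\eta_0$ is antisymmetric and is $\alpha$-regular for every $\alpha<1/2$. The operator $M_0$ is strongly $\eta_0$-monotone.*

*Proof.* Antisymmetry is built into the definition. For a link of level $k$ we have $|p_2-q_2|\le m_ka_k$. Hence, with absolute constants,
$$|b_{p,q}|\le2m_ka_k,\qquad\|Db_{p,q}\|\le Cm_k,\qquad\|D^2b_{p,q}\|\le Cm_k/a_k.$$
The $\alpha$-Hölder seminorm of $Db_{p,q}$ is therefore at most
$$C'm_ka_k^{-\alpha}\le3C'k^22^{-(1-2\alpha)k},$$
which is bounded in $k$ when $\alpha<1/2$. The supports are disjoint and $m_k\to0$, so the series defining $\eta_1$ converges uniformly together with its first derivatives. Its derivative is bounded and $\alpha$-Hölder continuous. Since $\eta_0-\eta_1$ is smooth with compact support, Definition 2.2(2) holds.

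It remains to check Definition 2.2(1) and (2.1). Let $u\in M_0(x)$ and $v\in M_0(y)$. By antisymmetry, there are three cases.

*Case 1.* The pair $(x,y)$ lies in the support of some $b_{p,q}$. Then $u-v=x-y$ and
$$|\eta_0(x,y)-(x-y)|\le0.4a_k\le\tfrac12|x-y|.$$
Both conditions follow, with constants independent of the link.

*Case 2.* The pair lies in some $U_i$. By (4.4) and $\langle u-v,x-y\rangle\ge|x-y|^2\ge1/4$,
$$\langle u-v,\eta_0(x,y)\rangle\ge\min\{c_0,1/4\}.$$
On $U_i$ the quantities $|x-y|$, $|u-v|$, and $|\eta_0|$ are bounded, and $|x-y|>1/2$. Both conditions follow.

*Case 3.* We have $\eta_0(x,y)=x-y$. Then $\langle u-v,x-y\rangle\ge|x-y|^2$, and there is nothing more to prove. □

**Lemma 4.2.** *Every continuous $\eta_0$-monotone map $h=(h_1,h_2):\mathbb R^2\to\mathbb R^2$ satisfies*
$$\langle h(z^+)-h(z^-),\eta_0(z^+,z^-)\rangle=0.$$

*Proof.* Put
$$E=h_1(z^+)-h_1(z^-),\qquad S_k^\pm=2^{-k}\sum_{t\in P_k}h_2(t,\pm\tau_k),\qquad\Delta_k=S_k^+-S_k^-.$$
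The pairs in $Z_3$ give
$$h_1(1,t)-h_1(0,t)\le E,\qquad|t|\le\tau_{13}.\tag{4.5}$$
By (4.3), a link of slope $\mu$ gives
$$h_1(p)-h_1(q)-\mu\,(h_2(p)-h_2(q))\ge0.$$

Sum this inequality over the links of level $k$ on the graph of $\varphi_k$. The terms in $h_1$ telescope, and their sum is at most $E$ by (4.5). A tent with top $p$ and feet $q,q'$ contributes
$$-m_k\,\big(2h_2(p)-h_2(q)-h_2(q')\big)$$
to the terms in $h_2$, and the horizontal pieces contribute nothing. Therefore
$$2^{k+1}m_k(S_k^+-S_{k+1}^+)\le E.$$
The links on the graph of $-\varphi_k$ give in the same way
$$2^{k+1}m_k(S_{k+1}^--S_k^-)\le E.$$
Adding these, we get $\Delta_k-\Delta_{k+1}\le E/(2^km_k)$. Since $h$ is uniformly continuous on compact sets, $\Delta_k\to0$. Hence $\Delta_{12}\le\beta E$ by (4.2).

The pairs in $Z_2$ give $h_2(z^+)\le S_{12}^+$ and $h_2(z^-)\ge S_{12}^-$. Consequently,
$$\langle h(z^+)-h(z^-),\nu_1\rangle=h_2(z^+)-h_2(z^-)-\beta E\le\Delta_{12}-\beta E\le0.$$
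Since $\nu_1=\eta_0(z^+,z^-)$, the reverse inequality is the $\eta_0$-monotonicity of $h$. □

**Theorem 4.3.** *Let $\dim H\ge2$. There are an antisymmetric kernel $\eta$, which is $\alpha$-regular for every $\alpha<1/2$, and a nearly Lipschitz operator $M$ such that*

(i) *$M$ is strongly $H_{h,\eta}$-monotone for the $\eta$-monotone map $h=0$;*

(ii) *$M$ is not $H_{h,\eta}$-monotone for any strictly $\eta$-monotone $h:H\to H$, continuous or not.*

*Proof.* Write $H=\mathbb R^2\oplus H'$ and define
$$\eta((x,x'),(y,y'))=(\eta_0(x,y),\ x'-y'),\qquad M(x,x')=M_0(x)\times\{x'\}.$$
The operator $M$ is onto and lies within distance $1$ of the identity. Together with Lemma 4.1, this gives the stated regularity and (i).

Suppose that $h$ is strictly $\eta$-monotone and satisfies (2.2). By Theorem 3.1, $h$ is demicontinuous. Its restriction to $\mathbb R^2$, followed by the orthogonal projection onto $\mathbb R^2$, is therefore continuous. That map is strictly $\eta_0$-monotone, contrary to Lemma 4.2. □

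Theorems 3.3 and 4.3 combine as follows.

**Corollary 4.4.** *Let $\dim H\ge2$ and $0<\alpha\le1$. Consider all triples $(\eta,h,M)$ in which $\eta$ is $\alpha$-regular, $h$ is $\eta$-monotone, and $M$ is nearly Lipschitz and strongly $H_{h,\eta}$-monotone. The following are equivalent.*

(a) *In every such triple, $h$ can be replaced by a Lipschitz, strongly $\eta$-monotone map.*

(b) *In every such triple, $h$ can be replaced by a strictly $\eta$-monotone map.*

(c) *$\alpha\ge1/2$.*

In these results the kernel is held fixed, and the operator (4.1) is of course maximal monotone for the kernel $x-y$. The next example shows that, for kernels satisfying only the bound $\|\eta(x,y)\|\le L\|x-y\|$ used in [4, 5], even a change of kernel may not help.

**Example 4.5.** Let $b(t)=\max\{1-|t|,0\}$ and $C=[-1,1]\times\{0\}$. Define $G=G_2\circ G_1$ on $\mathbb R^2$, where
$$G_1(t,s)=\big(t,\ s-\min\{\max\{s-b(t),0\},b(t)\}\big),\qquad G_2(p)=\min\{1,\operatorname{dist}(p,C)\}\,p.$$
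The map $G$ is Lipschitz and onto. Its fibres are $C$, the vertical segments $\{t\}\times[b(t),2b(t)]$ for $|t|<1$, and single points.

Put $M=G^{-1}$. Its values are compact and convex, and $\operatorname{dist}(M(x),M(y))\ge|x-y|/\operatorname{Lip}(G)$. For $x\ne y$, let $\eta(x,y)$ have length $|x-y|$ and the direction of the shortest vector in $M(x)-M(y)$. Put $\eta(x,x)=0$. Then $M$ is strongly $\eta$-monotone and onto, hence strongly $H_{0,\eta}$-monotone.

We claim that there is no kernel $\eta'$ for which $M$ is $\eta'$-monotone and some continuous $h$ is strictly $\eta'$-monotone. Otherwise $h$ is injective, and for each $\lambda>0$ the sets $h(x)+\lambda M(x)$, $x\in\mathbb R^2$, are pairwise disjoint. Write
$$h(G(t,b(t)))=(f_1(t),f_2(t)),\qquad|t|\le1.$$
This is a continuous curve, injective on $(-1,1)$, with equal endpoints.

For $|t|<1$ the corresponding set $h(x)+\lambda M(x)$ is a nondegenerate vertical segment with abscissa $f_1(t)+\lambda t$. The vertical ranges of these segments overlap for nearby values of $t$. So $f_1(t)+\lambda t$ is locally injective on $(-1,1)$, hence strictly monotone, and comparison of the endpoints shows that it is increasing.

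Letting $\lambda\to0$, we find that $f_1$ is nondecreasing, and therefore constant. Then $f_2$ is continuous on $[-1,1]$, injective on $(-1,1)$, and takes equal values at the endpoints. This is impossible.

*Remark 4.6.* If the terms $b_{p,q}$ are omitted from the construction of $\eta_0$, we obtain a smooth kernel to which Theorem 3.3 applies, with $M=M_0$. This kernel is not of the form $g(x)-g(y)$, and the identity is not monotone for it, since $\langle z^+-z^-,\nu_1\rangle=2\tau_{13}-3\beta<0$. So Theorem 3.3 covers cases in which neither obvious choice of $h_*$ is available. It makes no assertion about operators with empty or unbounded values, such as normal cones of proper convex subsets.
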